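# NORMAL EVALUATION OF ARBITRARY ESTIMATORS OF A HIGH-DIMENSIONAL MEAN

Claude

*Autonomous unpublished manuscript*

This paper asks which quadratic risks of normal theory remain attainable when the population is not normal and its components are dependent. Serdobolskii [1, Chapter 6] studies ε-dominating component-wise estimators of a normal mean. He ends by suggesting that his Normal Evaluation Principle should carry the result over to a wide class of populations. We prove such a principle for all estimators, component-wise or not, under a moment condition and a restriction on the dimension that covers his asymptotics.

Suppose that we observe $N\ge2$ independent copies of $\mathbf x\in\mathbb R^n$, with mean $\mu$ and covariance matrix $\Sigma$. Put $y=n/N$ and $v=\sqrt N\mu$. For a random vector $Z$, write $\|Z\|^2=n^{-1}\mathbf E|Z|^2$. The risk of an estimator $\widehat v$ is $R(\widehat v)=\|\widehat v-v\|^2$, so that $\sqrt N\bar{\mathbf x}$ has risk 1 when $\Sigma=I$. The letter $G$, with or without an index, denotes a vector with the law $\mathbf N(0,I)$. The *normal risk* of a measurable map $\varphi:\mathbb R^n\to\mathbb R^n$ is
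$$R_d(\varphi,v)=\|\varphi(v+\sqrt d\,G)-v\|^2 .$$

For $p>2$ and $M\ge1$, let $\mathfrak P(p,M)$ be the class of populations with
$$\Sigma\le I,\qquad \mathbf E|e\cdot(\mathbf x-\mu)|^p\le M\quad\text{for all unit vectors } e .$$
Put $\alpha=\min(1-2/p,\,1/3)$. We write $a$ for numerical constants and $C$ for constants depending only on $p$ and $M$.

The main result is Theorem 2. For every $\varphi$ and $0<\varepsilon\le1$, there is one estimator $\widehat v$ such that
$$R(\widehat v)\le R_{1+\varepsilon}(\varphi,v)+\frac{C}{\sqrt\varepsilon}\Big(\frac{1+y}{\ln N}\Big)^{\alpha/40}$$
for all populations in $\mathfrak P(p,M)$, whatever their means. The remainder tends to zero if $n=o(N\ln N)$. The map $\varphi$ need not be continuous, the population need not have a density, and $\Sigma\le I$ is unknown.

If $\Sigma=I$, an explicit randomized estimator based on $\bar{\mathbf x}$ satisfies a similar bound (Theorem 3). For estimators based on $\bar{\mathbf x}$, the condition $n=o(N\ln N)$ is also necessary, for every $p$ and all sufficiently large $M$ (Theorem 4).

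**Remark 1.** For normal populations, the best component-wise risk is approached by the estimators of [2, 3], under restrictions on the size of the means. Chen, Deb and Ignatiadis [4] treat empirical Bayes estimation with approximately normal components, and Han and Zhang [5] treat correlated normal components. These results concern particular estimators. Robust estimators such as that of [6] match the normal behaviour of the sample mean up to constant factors. In information theory, normal noise is known to be least favourable when the signal can be designed [7, 8]. Here $v$ is arbitrary, and the law of the noise may depend on it.

Under moment assumptions, the central limit theorems in quadratic transport distance of [9–12] give, at best, a squared error of order $y$ per component. They therefore need $n=o(N)$. The bound of [13] avoids this restriction by assuming a Poincaré inequality. Theorems 1 and 4 show that, for bounded moments of projections, the exact range is $n=o(N\ln N)$.

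**Remark 2.** We do not use Theorem 6.1 of [1], which needs a restriction on the means. Indeed, let the $v_i$ be independent and uniform on long intervals placed very far apart. The best component-wise risk is then close to 0, while the Bayes risk is close to 1.

We denote relative entropy by $D(\pi\,|\,\pi_0)$, and conditional mutual information **divided by $n$** by $J(U;V\mid T)$. We use the variational inequality
$$\int f\,d\pi\le D(\pi\,|\,\pi_0)+\ln\int e^f d\pi_0 \tag{1}$$
and its consequence
$$\mathbf E f(U,V)\le nJ(U;V)+\mathbf E\ln \mathbf E'e^{f(U,V')}, \tag{2}$$
where $\mathbf E'$ integrates over a copy $V'$ of $V$ independent of $U$.

## Normal Approximation of the Sample Mean

Let $W(Z,Z')$ be the minimum of $\|Z-Z'\|$ over all couplings. In this section $X,X_1,\dots,X_N$ are independent vectors from a centered population in $\mathfrak P(p,M)$ with $\Sigma=I$, and $S=N^{-1/2}\sum_jX_j$. Since $M\ge1$, we may assume $p\le3$. Put $\kappa=p/2-1$, so that $\alpha=\kappa/(1+\kappa)$.

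For a positive integer $t$, let $U_j=\sqrt t\,G+X_1+\dots+X_j$, with $G$ independent of the sample. We show that each summand adds almost as much entropy as a normal summand would.

**LEMMA 1.** *Let $j\ge1$, $\ell>0$ and $\sigma^2=t+j$. Then*
$$nJ(X_j;U_j)\ge\frac n{2\sigma^2}\Big(1-\frac1{2\ell}\Big)-\frac M{\ell^{\kappa}}\Big(\frac n{\sigma^2}\Big)^{1+\kappa}-Ct^{-\kappa}e^{2\ell}.$$

*Proof.* For $x\in\mathbb R^n$, put $s=|x|/\sigma$. If $0<s^2\le\ell$, define
$$f(x,u)=s\min\Big(\frac{x\cdot u}{\sigma|x|},\ s+\frac\ell s\Big).$$
Otherwise put $f(x,u)=0$.

Fix $x$ with $0<s^2\le\ell$. The variable $\xi=x\cdot U_{j-1}/(\sigma|x|)$ is centered and has variance at most 1. Since $(\xi-c)_+\le\xi^2/(4c)$ for $c>0$,
$$\mathbf Ef(x,x+U_{j-1})=s^2-s\,\mathbf E(\xi-\ell/s)_+\ge s^2-\frac{s^2}{4\ell}.$$

Write $\sqrt t\,G$ as a sum of $t$ independent standard normal vectors. By the Berry–Esseen inequality for moments of order $p\in(2,3]$ [16], the distribution function of $x\cdot U_j/(\sigma|x|)$ is within $C\sigma^{2-p}\le Ct^{-\kappa}$ of the standard normal one. The function $e^f$ is monotone in this variable and lies between $0$ and $e^{2\ell}$. Hence
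$$\ln\mathbf Ee^{f(x,U_j)}\le\ln\big(e^{s^2/2}+Ct^{-\kappa}e^{2\ell}\big)\le s^2/2+Ct^{-\kappa}e^{2\ell}.$$

Now put $x=X_j$ and apply (2). It remains to note that $\mathbf Es^2=n/\sigma^2$ and, since $\mathbf E|X|^p\le Mn^{p/2}$,
$$\mathbf E\,s^2\operatorname{ind}(s^2>\ell)\le\ell^{-\kappa}\,\mathbf Es^p\le M\ell^{-\kappa}(n/\sigma^2)^{1+\kappa}.\qquad\square$$

**THEOREM 1.** *For a centered population in $\mathfrak P(p,M)$ with $\Sigma=I$,*
$$W^2(S,G)\le C\Big(\frac{1+y}{\ln N}\Big)^{\alpha}.$$

*Proof.* Since $W^2\le2$, we may assume $1+y<\ln N$. Replace $X$ by the concatenation of $\lceil N/n\rceil$ independent copies of $X$. This does not decrease $W(S,G)$, because a coupling of the products restricts to a coupling of each factor. By the Marcinkiewicz–Zygmund and Minkowski inequalities, it multiplies $M$ by at most a constant. The new ratio of dimension to sample size lies in $[1,1+y]$. It therefore suffices to prove
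$$W^2(S,G)\le C\vartheta,\qquad \vartheta=(y/\ln N)^\alpha,$$
when $1\le y\le\ln N$.

Take $t=\lceil\vartheta N\rceil$ and $\ell=(\kappa/4)\ln N$. Then $N/\ln N\le t\le2\vartheta N$. The quantity $nJ(X_j;U_j)$ is the difference between the differential entropies of $U_j$ and $U_{j-1}$. Thus the relative entropy $D_N$ of $U_N$ with respect to $\mathbf N(0,(t+N)I)$ satisfies
$$\frac{D_N}n=\frac12\ln\Big(1+\frac Nt\Big)-\sum_{j=1}^NJ(X_j;U_j).$$
Apply Lemma 1 and compare the sums with integrals. This gives
$$\frac{D_N}n\le\frac1{2t}+\frac{\ln(1+N/t)}{4\ell}+\frac M\kappa\Big(\frac n{t\ell}\Big)^\kappa+\frac Cy\,t^{-\kappa}N^{\kappa/2}.$$
The third term is at most $C\big(y/(\vartheta\ln N)\big)^\kappa=C\vartheta$. Each of the others is at most $C(\ln N)^{-\alpha}\le C\vartheta$.

Talagrand's transport inequality [17] gives $W^2(U_N,\sqrt{t+N}\,G)\le2(t+N)D_N/n$. By the triangle inequality,
$$\sqrt N\,W(S,G)\le2\sqrt t+\sqrt{2(t+N)D_N/n}\le C\sqrt{\vartheta N}.\qquad\square$$

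## Comparison of Bayes Risks

If $\Sigma$ is unknown, the statistician cannot add noise with covariance $I-\Sigma$ in order to use Theorem 1. We therefore isolate a consequence of that theorem which holds for every $\Sigma\le I$.

We say that a centered square-integrable vector $S$ has *defect at most $w$* if, for every random element $U$ defined jointly with $S$,
$$\|\mathbf E[S\mid U]\|\le\sqrt{2J(U;S)}+w. \tag{3}$$
For $w=0$, this is a vector form of the information bound on selection bias in [18].

**LEMMA 2.** *Let $S$ and $Z$ be centered and square-integrable.*

*(i) If $\mathbf Ee^{\lambda\cdot S}\le e^{|\lambda|^2/2}$ for all $\lambda$, then $S$ has defect 0.*

*(ii) If $Z$ has defect at most $w$, then $S$ has defect at most $w+W(S,Z)$.*

*(iii) If $Z$ is independent of $S$ and $S+Z$ has defect at most $w$, then so does $S$.*

*(iv) If almost every conditional law of $S$ given $T$ is centered with defect at most $w$, then $\|\mathbf E[S\mid U,T]\|\le\sqrt{2J(U;S\mid T)}+w$ for every $U$.*

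*Proof.* For (i), use (2) with $f=\mathbf E[S\mid U]\cdot S$. For (ii), couple $S$ and $Z$ optimally, with $Z$ independent of $U$ given $S$. Then $J(U;Z)\le J(U;S)$, and the triangle inequality applies. For (iii), take $Z$ independent of $(U,S)$. Adding $Z$ preserves the left side of (3) and does not increase the information. For (iv), apply (3) conditionally on $T$ and use Minkowski's inequality. $\square$

Let $v$ now be random, with finitely many values. Write $r(T)=\|v-\mathbf E[v\mid T]\|^2$ for the Bayes risk given $T$. Put $Y_s=sv+B_s$, where $B$ is a standard Brownian motion independent of $(v,T)$. Thus $Y_s$ is a normal observation of precision $s$, and it is sufficient for its own past. The conditional form of the identity of Guo, Shamai and Verdú [14] is
$$J(v;Y_s\mid T)=\frac12\int_0^sr(T,Y_t)\,dt. \tag{4}$$
The integrand is non-increasing.

**LEMMA 3.** *If $B$ is independent of $(v,T,U)$ and $\sigma>0$, then*
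$$r(T,Y_\sigma)\le r(T,U)+2J(U;v\mid T)/\sigma .$$

*Proof.* By (4) and the chain rule,
$$\frac\sigma2r(T,Y_\sigma)\le J(v;Y_\sigma\mid T)\le J(v;U\mid T)+J(v;Y_\sigma\mid T,U)\le J(v;U\mid T)+\frac\sigma2r(T,U).\quad\square$$

The next two lemmas concern the following model for the means of blocks of the sample. A random parameter $\theta$ takes finitely many values and determines $v$. We observe
$$z_0=v+S_0/\sqrt\gamma,\qquad z_j=v+S_j/\sqrt h,\quad j=1,\dots,K. \tag{5}$$
Given any value of $\theta$, the vectors $S_0,\dots,S_K$ are independent and centered, satisfy $\|S_j\|^2\le2$, and have defect at most $w$. We assume $K\ge2$, $0<\gamma\le1$ and $\tau=Kh\in[1/2,1]$.

Take $B$ independent of all these variables and put
$$r_k(s)=r(z_1,\dots,z_k,Y_s).$$
The linear estimator $(h\sum_{j=1}^kz_j+Y_s)/(kh+s)$ shows that
$$r_k(s)\le2/(kh+s). \tag{6}$$

We shall exchange normal observations for the $z_j$, one at a time. At each step we compare the information that they carry about an auxiliary normal observation. This is an approximate form of the "less noisy" comparison of Körner and Marton [19]. Averaging over a weak auxiliary observation is a familiar device in interpolation arguments; see [20].

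**LEMMA 4.** *Let $0\le k<K$, $s\ge0$ and $\delta>0$. Put*
$$\Delta(s)=r_k(s)-r_k(s+\delta),\qquad f(s)=r_k(s)-r_k(s+\sqrt h),$$
$$Q(s)=\int_s^{s+\delta}[r_k(t)-r_{k+1}(t)]\,dt .$$
*Then*
$$Q(s)/h\ge\Delta(s)-2\sqrt{\Delta(s)}\,\Big(\sqrt{f(s)}+w/\sqrt h+h^{1/4}\sqrt{\Delta(s)}\Big).$$

*Proof.* Let $T=(z_1,\dots,z_k,Y_s)$, $z=z_{k+1}$, $U=Y_{s+\delta}-Y_s$ and $m=\mathbf E[v\mid T]$. Given $v$, the vector $U$ is independent of $(T,z)$. By (4),
$$J(U;z\mid T)=J(U;v\mid T)-J(U;v\mid T,z)=Q/2 .$$
Since $S_{k+1}$ is centered given $(\theta,T,U)$, we also have $\|\mathbf E[z-m\mid T,U]\|^2=\Delta$.

Draw $\theta'$ from the posterior law of $\theta$ given $(T,z)$, conditionally independently of all other variables. Let $v'$ be the corresponding value of $v$, and put $S'=\sqrt h\,(z-v')$. Then $(\theta',T,S')$ has the same law as $(\theta,T,S_{k+1})$, and
$$J(U;\theta'\mid T)+J(U;S'\mid\theta',T)=J(U;\theta',z\mid T)=J(U;z\mid T)=Q/2 .$$

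We estimate separately the two parts of $z-m=(v'-m)+S'/\sqrt h$. Apply Lemma 3 to $(v',T,U)$, with a new Brownian motion and $\sigma=\sqrt h$. This gives
$$\|\mathbf E[v'-m\mid T,U]\|^2\le f+Q/\sqrt h .$$
Jensen's inequality and Lemma 2(iv) give
$$\|\mathbf E[S'\mid T,U]\|\le\|\mathbf E[S'\mid\theta',T,U]\|\le\sqrt Q+w .$$
Consequently,
$$\sqrt\Delta\le\sqrt f+w/\sqrt h+(1+h^{1/4})\sqrt{Q/h}.$$

If $Q/h\ge\Delta$, the assertion is clear. Otherwise,
$$\sqrt\Delta-\sqrt{Q/h}\le\sqrt f+w/\sqrt h+h^{1/4}\sqrt\Delta ,$$
and we multiply by $\sqrt\Delta+\sqrt{Q/h}\le2\sqrt\Delta$. $\square$

**LEMMA 5.** *In the model (5), put $\eta=h^{1/4}+w/\sqrt h$. Then*
$$r(z_0,z_1,\dots,z_K)\le r(Y_\tau)+a\gamma^{-1/2}\eta^{1/5}.$$

*Proof.* By (6), $r_K(0)\le4$, so we may assume $\eta\le1$. Let $0<\delta\le1$.

*Exchange of the observations.* Put
$$\Psi_k(s)=\int_0^\delta\!\!\int_0^\delta r_k(s+t+t')\,dt\,dt'.$$
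Fix $k<K$ and $s=\tau-(k+1)h$. Since $kh+s\ge1/4$, (6) gives $r_k\le8$ on $[s,\infty)$. On this interval, the derivative
$$\Psi_k'(t)=-\int_t^{t+\delta}\Delta(t')\,dt'$$
has Lipschitz constant at most 8. Moreover,
$$\int_s^{s+\delta}f(t)\,dt\le\int_s^{s+\sqrt h}r_k(t)\,dt\le8\sqrt h ,$$
so that $\int_s^{s+\delta}\sqrt{f(t)}\,dt\le3h^{1/4}$.

Integrating the inequality of Lemma 4, we obtain
$$\Psi_k(s)-\Psi_{k+1}(s)=\int_s^{s+\delta}Q(t)\,dt\ge-h\Psi_k'(s)-ah\eta .$$
Since $\Psi_k(s)+h\Psi_k'(s)\le\Psi_k(s+h)+4h^2$, it follows that
$$\Psi_{k+1}(\tau-(k+1)h)\le\Psi_k(\tau-kh)+ah\eta .$$
Summation over $k$ gives $\Psi_K(0)\le\Psi_0(\tau)+a\eta$. As the functions $r_k$ are non-increasing,
$$r_K(2\delta)\le r(Y_\tau)+a\eta/\delta^2. \tag{7}$$

*Removal of the auxiliary observation.* We now replace $Y_{2\delta}$ by $z_0$. Put $T=(z_1,\dots,z_K)$ and
$$m=\mathbf E[v\mid T],\qquad A=\mathbf E[v\mid T,Y_{2\delta}],\qquad \widetilde v=\mathbf E[v\mid T,z_0],\qquad r_*=\|v-\widetilde v\|^2 .$$
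Write $\langle Z,Z'\rangle=n^{-1}\mathbf E\,Z\cdot Z'$. Then
$$r_*=\langle v-\widetilde v,v-A\rangle+\langle v-\widetilde v,A\rangle\le\frac{r_*+r_K(2\delta)}2+\langle v-\widetilde v,A\rangle. \tag{8}$$

Draw $A'$ from the law of $A$ given $(T,z_0)$, conditionally independently of all other variables. We have $\sqrt\gamma\,(v-\widetilde v)=\mathbf E[S_0\mid T,z_0]-S_0$ and $\langle S_0,A\rangle=\langle S_0,m\rangle=0$. Therefore
$$\sqrt\gamma\,\langle v-\widetilde v,A\rangle=\langle S_0,A'-m\rangle .$$
Here $\|A'-m\|^2=\|A-m\|^2\le r_K(0)\le4$. By data processing and (4),
$$J(A';S_0\mid\theta,T)\le J(A';\theta,z_0\mid T)=J(A;z_0\mid T)\le J(Y_{2\delta};v\mid T)\le4\delta .$$
Lemma 2(iv) now gives $\langle S_0,A'-m\rangle\le2(\sqrt{8\delta}+w)$. With (7) and (8), this yields
$$r_*\le r(Y_\tau)+a\eta/\delta^2+4(\sqrt{8\delta}+w)/\sqrt\gamma .$$
Take $\delta=\eta^{2/5}$ and note that $w\le\eta$. $\square$

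## Estimators That Attain the Normal Risk

**THEOREM 2.** *Let $n\ge1$, $N\ge2$ and $0<\varepsilon\le1$, and let $\varphi:\mathbb R^n\to\mathbb R^n$ be measurable.*

*(i) There is an estimator $\widehat v$, depending only on $\varphi,\varepsilon,p,M$ and the sample, such that for every population in $\mathfrak P(p,M)$*
$$R(\widehat v)\le R_{1+\varepsilon}(\varphi,v)+\frac C{\sqrt\varepsilon}\Big(\frac{1+y}{\ln N}\Big)^{\alpha/40}.$$

*(ii) There is an estimator $\widehat v$, depending only on $\varphi,\varepsilon$ and the sample, such that for every population satisfying $\mathbf Ee^{\lambda\cdot(\mathbf x-\mu)}\le e^{|\lambda|^2/2}$ for all $\lambda$,*
$$R(\widehat v)\le R_{1+\varepsilon}(\varphi,v)+a\,\varepsilon^{-1/2}N^{-1/20}.$$

*Proof.* *Choice of blocks.* In both classes $\Sigma\le I$, so $\sqrt N\bar{\mathbf x}$ has risk at most 1. In case (i) we may therefore assume $L=(1+y)/\ln N<1$, and we put $b=\lceil L^{\alpha/2}N\rceil$. Then $b\ge\sqrt N$, and $h=b/N$ lies between $L^{\alpha/2}$ and $2L^{\alpha/2}$. In case (ii), put $b=1$ and $h=1/N$.

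If $h>\varepsilon/8$, the claimed remainder exceeds 1 for a suitable constant, and the sample mean suffices. Assume $h\le\varepsilon/8$.

Divide the sample into $K=\lceil((1+\varepsilon)h)^{-1}\rceil$ blocks of size $b$ and one remaining block, numbered 0, of size $\gamma N$. Then
$$\tau=Kh\ge1/(1+\varepsilon),\qquad\gamma=1-\tau\ge3\varepsilon/8\ge h .$$
Let $\bar{\mathbf x}_j$ be the block means, and generate independent vectors $G_j$. Put
$$z_0=\sqrt N\bar{\mathbf x}_0+h\gamma^{-1/2}G_0,\qquad z_j=\sqrt N\bar{\mathbf x}_j+\sqrt h\,G_j,\quad j=1,\dots,K .$$
These vectors have the form (5), where $S_j$ is the centered normalized sum of block $j$ plus $hG_j$. In particular, $\|S_j\|^2\le2$.

In case (ii), Lemma 2(i),(ii) allows us to take $w=h$. Hence $\eta\le2N^{-1/4}$.

In case (i), add an independent $\mathbf N(0,I-\Sigma)$ vector to each observation, for the purpose of the proof only. The new population has identity covariance, and the $p$th moments of its centered projections are at most $C$. Apply Theorem 1 to each block, and then Lemma 2(i)–(iii). The original $S_j$ have defect at most
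$$w=C(L/h)^{\alpha/2}+h .$$
Since $\alpha\le1/3$, we get $w/\sqrt h\le CL^{\alpha/6}$ and $\eta\le CL^{\alpha/8}$.

In both cases, the positive remainder $\rho=a\gamma^{-1/2}\eta^{1/5}$ of Lemma 5 has the required order.

*Passage from priors to all populations.* For a population $P$ in the class, put
$$g(P)=R_{1+\varepsilon}(\varphi,v)+2\rho .$$
Only populations with $g(P)<\infty$ need to be considered. Let $\mathfrak D_P$ be the set of measurable functions of $(z_0,\dots,z_K)$ whose risk under $P$ is at most $g(P)$.

Any finite family $\mathfrak D_{P_1},\dots,\mathfrak D_{P_l}$ has a common element. To see this, consider the vectors in $\mathbb R^l$ that dominate the risk vector of some estimator coordinate by coordinate. They form a nonempty convex set. If this set did not contain $(g(P_i))_i$, a separating hyperplane would give a prior on $P_1,\dots,P_l$ with Bayes risk at least $\mathbf Eg(P)$. But $\tau\ge1/(1+\varepsilon)$, so Lemma 5 bounds this Bayes risk by
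$$r(Y_\tau)+\rho\le\mathbf ER_{1+\varepsilon}(\varphi,v)+\rho<\mathbf Eg(P).$$

Under every $P$, the vector $(z_0,\dots,z_K)$ has a positive density, so all these laws have the same null sets. Fix one population $P_0$. The set $\mathfrak D_{P_0}$ is a closed ball in the corresponding Hilbert space $L^2$, and is therefore weakly compact. Each $\mathfrak D_P\cap\mathfrak D_{P_0}$ is convex, and is norm-closed by Fatou's lemma, so it is weakly closed. By the finite intersection property, some function belongs to every $\mathfrak D_P$.

Finally, integrate this function over $G_0,\dots,G_K$, taking the value 0 wherever the integral does not exist. By Jensen's inequality, the resulting function of the sample has risk at most $g(P)$ for all $P$. $\square$

**Corollary 1.** *Let $\mathcal V\subset\mathbb R^n$ be star-shaped about the origin, and let $M$ be at least the $p$th absolute moment of $\mathbf N(0,1)$. Let $R^{\rm norm}(\mathcal V)$ be the minimax risk over the populations $\mathbf N(\mu,I)$ with $v\in\mathcal V$. Let $R^*(\mathcal V)$ be the minimax risk over all populations in $\mathfrak P(p,M)$ with $v\in\mathcal V$. Then*
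$$0\le R^*(\mathcal V)-R^{\rm norm}(\mathcal V)\le C\Big(\frac{1+y}{\ln N}\Big)^{\alpha/60}.$$

*Proof.* The class contains the normal populations, which gives the first inequality. For these populations $\bar{\mathbf x}$ is sufficient. Given $\varphi_0$, put $d=1+\varepsilon$ and $\varphi(u)=\sqrt d\,\varphi_0(u/\sqrt d)$. Then $R_d(\varphi,v)=dR_1(\varphi_0,v/\sqrt d)$, and $v/\sqrt d\in\mathcal V$. Use $R^{\rm norm}(\mathcal V)\le1$ and apply Theorem 2(i) with $\varepsilon=L^{\alpha/60}$, the case $L\ge1$ being trivial. $\square$

We return to the question raised in [1]. Let $R_{\rm opt}(v,d)$ be the least value of $R_d(\varphi,v)$ over maps that apply the same scalar function to every component.

**Corollary 2.** *Fix $c>0$, and let $n\to\infty$ with $n=o(N\ln N)$. There are estimators satisfying*
$$R(\widehat v)\le R_{\rm opt}(v,1)+o(1)$$
*uniformly over the populations in $\mathfrak P(p,M)$ with $\max_i|v_i|\le c$.*

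*Proof.* By [2] or [3, Theorem 3] and a change of scale, there are maps $\varphi=\varphi_{n,d}$ with $R_d(\varphi,v)\le R_{\rm opt}(v,d)+o(1)$, uniformly in these $v$ and in $1\le d\le2$.

The quantity $R_{\rm opt}(v,1/s)$ is the scalar Bayes risk for the empirical distribution of the $v_i$. Its derivative in $s$ is minus the expected square of the posterior variance [15]. Hence $R_{\rm opt}(v,1+\varepsilon)\le R_{\rm opt}(v,1)+c^4\varepsilon$. Apply Theorem 2(i) with $\varepsilon\to0$ sufficiently slowly. $\square$

## Estimators Based on the Sample Mean

For $\Sigma=I$, we can replace the compactness argument by a formula. It combines exponential weighting [21] with the splitting of one normal observation into two [22].

Let $u=\sqrt N\bar{\mathbf x}$ and generate an independent vector $G_1$. Put
$$u'=u+\sqrt{\varepsilon/2}\,G_1,\qquad u''=u-\sqrt{2/\varepsilon}\,G_1,\qquad\lambda=128/\varepsilon^2 .$$
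Define a probability measure $\pi$ and a randomized estimator by
$$\pi(dz)\propto\exp\Big(-\frac{|\varphi(z)-u''|^2}\lambda-\frac{|z-u'|^2}\varepsilon\Big)dz,\qquad\widehat v=\int\varphi\,d\pi. \tag{9}$$

**THEOREM 3.** *For every measurable $\varphi$, every $0<\varepsilon\le1$ and every population with finite second moments, the estimator (9) satisfies*
$$R(\widehat v)\le(1+\varepsilon)R_{1+\varepsilon}(\varphi,v)+a\varepsilon^{-3}W^2(u-v,G).$$
*For a population in $\mathfrak P(p,M)$ with $\Sigma=I$, the last term is at most $C\varepsilon^{-3}((1+y)/\ln N)^\alpha$.*

*Proof.* Assume $R_{1+\varepsilon}(\varphi,v)<\infty$. Write $u=v+G+Z$, where $\|Z\|=W(u-v,G)$ and $(G,Z)$ is independent of $G_1$. Put
$$\pi_1=\mathbf N(u',\varepsilon I/2),\qquad\pi_0=\mathbf N(u'-Z,\varepsilon I/2),\qquad\zeta=G-\sqrt{2/\varepsilon}\,G_1 .$$
Then $u''=v+\zeta+Z$. The vector $\zeta$ is independent of $\pi_0$ and has the law $\mathbf N(0,\sigma^2I)$, where $\sigma^2=1+2/\varepsilon\le3/\varepsilon$.

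Let $f=\varphi-v$. Denote by $\bar f$ and $A$ the integrals of $f$ and $|f|^2$ under $\pi$, and by $\bar f_0$ and $A_0$ the same integrals under $\pi_0$. Then $\mathbf EA_0=nR_{1+\varepsilon}(\varphi,v)$. Both $A$ and $D=D(\pi\,|\,\pi_1)$ are finite, because of the first term in the exponent of (9).

The measure $\pi$ minimizes $\int|\varphi-u''|^2d\nu+\lambda D(\nu\,|\,\pi_1)$ over probability measures $\nu$. Comparison with $\nu=\pi_0$ gives
$$A+\lambda D\le A_0+2(\zeta+Z)\cdot(\bar f-\bar f_0)+\lambda|Z|^2/\varepsilon. \tag{10}$$
Applying (1) to $\ln(d\pi_1/d\pi_0)$, with reference measure $\pi_1$, we find
$$D(\pi\,|\,\pi_0)\le2D+\ln\int\frac{d\pi_1}{d\pi_0}\,d\pi_1=2D+2|Z|^2/\varepsilon .$$

Put
$$\Lambda=\int\exp\big(4\zeta\cdot f/\lambda-8\sigma^2|f|^2/\lambda^2\big)\,d\pi_0 .$$
By independence, $\mathbf E\Lambda=1$. From (1), $\ln\Lambda\le\Lambda-1$ and $4\sigma^2/\lambda\le\varepsilon/8$, we obtain
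$$2\zeta\cdot\bar f\le\varepsilon A/8+\lambda D+\lambda|Z|^2/\varepsilon+\lambda(\Lambda-1)/2 .$$
Also $2Z\cdot(\bar f-\bar f_0)\le\varepsilon(A+A_0)/8+16|Z|^2/\varepsilon$. Substitution in (10) yields
$$\Big(1-\frac\varepsilon4\Big)A\le\Big(1+\frac\varepsilon8\Big)A_0+\frac{272|Z|^2}{\varepsilon^3}-2\zeta\cdot\bar f_0+\frac\lambda2(\Lambda-1).$$
The last two terms have expectation zero. Since $|\widehat v-v|^2\le A$, the first assertion follows. The second follows from Theorem 1. $\square$

We now show that the range $n=o(N\ln N)$ cannot be enlarged in Theorems 1 and 3, however large $p$ is. We let part of the noise imitate the signal, as in the symmetrization argument for arbitrarily varying channels [23].

**THEOREM 4.** *Let $p>2$ and $c>0$. Let $q$ be the least even integer with $q\ge p$, and let $M\ge(4q)^{p/2}$. There are $\beta>0$ and $N_0$, depending only on $p$ and $c$, with the following property.*

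*If $N\ge N_0$ and $n\ge cN\ln N$, there is a law of $\mathbf x-\mu$ in $\mathfrak P(p,M)$, with $\Sigma=I$, such that:*

*(i) for each $0<\varepsilon\le1$ there is a map $\varphi$ for which every estimator based on $\bar{\mathbf x}$, randomized or not, satisfies*
$$R(\widehat v)\ge2R_{1+\varepsilon}(\varphi,v)+\beta/4\quad\text{for some }v;$$

*(ii) $W^2(\sqrt N(\bar{\mathbf x}-\mu),G)\ge\beta/a$.*

*Proof.* We use the standard construction of $q$-wise independent variables [24]. Take a field of characteristic 2 whose size lies between $n$ and $2n$. Evaluate a uniformly random polynomial of degree less than $q$ at $n$ distinct points, and apply a nontrivial additive character. The resulting vector $\xi\in\{-1,1\}^n$ takes at most $(2n)^q$ values. Its moments up to order $q$ are those of independent symmetric signs. Thus its projections on unit vectors have $L^p$ norms at most $\sqrt q$.

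Put $A^2=\max(1,128q/c)$ and $\beta=A^{2-p}$. Let $\chi$ equal 1 with probability $A^{-p}$ and 0 otherwise. With $\chi,\xi,G$ independent, set
$$\mathbf x-\mu=A\chi\xi+\sqrt{1-\beta}\,G .$$
This vector is centered and has identity covariance. Its projections on unit vectors have $L^p$ norms at most $2\sqrt q$, so its law belongs to $\mathfrak P(p,M)$.

The sample mean satisfies
$$\sqrt N\bar{\mathbf x}=v+V+\sqrt{1-\beta}\,G_1,\qquad V=N^{-1/2}\sum_{j=1}^NA\chi_j\xi_j .$$
Here $\|V\|^2=\beta$, and the Shannon entropy $H$ of $V$ is at most $N(\ln2+A^{-p}q\ln2n)$. For large $N$ and all $n\ge cN\ln N$, we have $N\ln(2n)/n\le2/c$. Hence, for large $N$,
$$\frac{8H}n\le\frac{8\ln2}{c\ln N}+\frac{16q\beta}{cA^2}\le\frac\beta4 .$$

Let $v$ be an independent copy of $V$, and let $\varphi$ be its posterior mean under normal noise of variance $1+\varepsilon$. Lemma 3, with $U=v$ and $\sigma=1/(1+\varepsilon)$, gives $\mathbf ER_{1+\varepsilon}(\varphi,v)\le4H/n$.

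On the other hand, $\mathbf E[v\mid v+V]=(v+V)/2$ by symmetry. Even if $G_1$ is revealed, every estimator based on $\bar{\mathbf x}$ therefore has average risk at least $\|v-V\|^2/4=\beta/2$. The average of $R(\widehat v)-2R_{1+\varepsilon}(\varphi,v)$ is thus at least $\beta/4$, which proves (i).

Assertion (ii) follows from (i) and Theorem 3 with $\varepsilon=1$. $\square$

Two limitations remain. Theorem 4 concerns estimators based on the sample mean, and we do not know whether Theorem 2(i), which uses more of the sample, extends beyond $n=o(N\ln N)$. Also, the remainders decrease slowly and we claim no efficient algorithm, so the results describe attainable risks rather than procedures for moderate samples.
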